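# Secant Penalized BFGS Without Convexity: A Polynomial Counterexample And The Sharp Decay Exponent For The Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant penalized BFGS (SP-BFGS) method of Irwin and Haber can use negative curvature measurements without losing positive definiteness, but its convergence theory assumes strong convexity. We show that these measurements can make the method fail even without noise. With the recommended penalty $\beta_k=N_s\|s_k\|$ and a backtracking line search, there are a starting point and a starting matrix from which SP-BFGS has only nonstationary limit points on the polynomial $(1-u^2)^4/64+v^2/2$. We then determine how fast the penalty must decay to prevent such failures. If it is multiplied by $(k+1)^{-\nu}$, evaluations are exact, and the Armijo constant is below $1/4$, then a stationary limit point is guaranteed on every $C^2$ function with bounded level sets if and only if $\nu\ge1/2$. The positive result extends to noisy problems. With square summable penalties and a margin in the curvature condition, SP-BFGS reaches a gradient of order $\bar\epsilon_g+\bar\epsilon_f^{1/2}$, where $\bar\epsilon_g$ and $\bar\epsilon_f$ are small bounds on the gradient and function errors.

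**Keywords:** Quasi-Newton Methods · Secant Condition · Penalty Methods · Nonconvex Optimization · Counterexample

## 1 Introduction

Quasi-Newton methods estimate curvature from differences of gradients, and noise can make these differences unreliable. One remedy is to lengthen the differencing interval [2, 3]. Another is to enforce the secant condition only approximately, as in the weighted updates of [4]. Irwin and Haber [1] take the second route. Their SP-BFGS update has a penalty parameter $\beta_k$, and it preserves positive definiteness even when the measured curvature is moderately negative. They therefore drop the Wolfe condition and use a backtracking line search.

The experiments in [1] include nonconvex functions and use a penalty that grows linearly with the length of the step. The convergence theorem assumes strong convexity and uniform bounds on the eigenvalues of the inverse Hessian approximations. To secure these bounds, Section 5.1 of [1] lets $\beta_k$ tend to zero sufficiently fast. This leaves open whether decay is really needed and, if it is, how much.

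Later work has developed the penalty idea further. The authors of [5] derive the same update from Bayesian principles, keep only pairs with positive curvature, and treat strongly convex problems. The soft quasi-Newton method of [6] uses a different penalized update, and its strongly convex analysis restricts the penalty so that the eigenvalues stay in a prescribed interval. That update is adapted to deep learning in [7]. For a regularized quasi-Newton method, nonconvex guarantees with inexact function values are given in [8]. None of these works answers the question above.

For BFGS itself, failure on nonconvex functions is well known. Building on a cycle of Powell [9], Dai gave a planar example [10] and later a polynomial example in four variables [11]. Both objectives are unbounded below. Mascarenhas [12] obtained bounded level sets with a function that is not explicit. Diao [13] recently covered all Wolfe constants with a planar example whose iterates are unbounded. We borrow from this literature the picture of iterates approaching a nonstationary cycle. However, these examples rely on the exact secant condition, which a finite penalty removes. The mechanism in our example is different: it is driven by the negative curvature pairs that BFGS would discard.

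### 1.1 Contributions

1. In Section 2, we review the SP-BFGS update, line search, and penalty rules.
2. In Section 3, we show that SP-BFGS with exact evaluations can fail, from suitable initial data, on an explicit polynomial in two variables with bounded level sets. Related $C^2$ functions defeat penalties that decay like $k^{-\nu}$ for every $\nu<1/2$.
3. In Section 4, we bound the eigenvalues in terms of $\sum\beta_k^2$, without convexity and in the presence of bounded noise. This shows that the exponent $1/2$ is sharp. We also show that, with exact evaluations and a margin in the curvature condition, no decay is needed if the step size never increases.
4. Section 5 states the limits of these results. All proofs are in the appendices.

## 2 Mathematical Background

In this section, we fix notation and state the algorithm. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_H^2=y^THy$.

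### 2.1 The SP-BFGS Update

We minimize $\phi:\mathbb R^n\to\mathbb R$ using measurements $f$ of $\phi$ and $g$ of $\nabla\phi$. Let $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. For a penalty $\beta_k\ge0$, define

$$t_k=\beta_ks_k^Ty_k,\qquad \gamma_k=\frac{\beta_k}{1+t_k},\qquad \omega_k=\frac{\beta_k}{2+t_k}.$$

The update in Theorem 1 of [1] is

$$H_{k+1}=H_k-\omega_k\big(H_ky_ks_k^T+s_ky_k^TH_k\big)+\gamma_k\big(1+\omega_ky_k^TH_ky_k\big)s_ks_k^T. \tag{1}$$

With $G_k=I-\omega_ky_ks_k^T$, the identity $\gamma_k-\omega_k=\omega_k/(1+t_k)$ gives the equivalent form

$$H_{k+1}=G_k^TH_kG_k+\frac{\beta_k+\omega_k^2\,y_k^TH_ky_k}{1+t_k}\,s_ks_k^T. \tag{2}$$

Positive definiteness is preserved under the *SP-BFGS curvature condition* $t_k>-1$. We write $B_k=H_k^{-1}$.

### 2.2 Minimization Routine

**Algorithm 1 (SP-BFGS With Backtracking).** Given $x_0$, $H_0\succ0$, $c_1\in(0,1)$, and $\epsilon_A\ge0$, repeat the following for $k=0,1,\dots$

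1. Set $p_k=-H_kg_k$.
2. Let $\alpha_k$ be the first $\alpha$ in $1,\frac12,\frac14,\dots$ such that
$$f(x_k+\alpha p_k)\le f(x_k)+c_1\alpha g_k^Tp_k+2\epsilon_A. \tag{3}$$
If there is none, set $\alpha_k=0$. Set $x_{k+1}=x_k+\alpha_kp_k$.
3. Choose $\beta_k$. If $t_k\le-1$, lower $\beta_k$, possibly to zero, so that $t_k>-1$.
4. Compute $H_{k+1}$ from (1).

This is the routine tested in [1], without its cap on the number of backtracks. The relaxed Armijo condition (3) comes from [14]. By *exact evaluations* we mean $f=\phi$, $g=\nabla\phi$, and $\epsilon_A=0$.

### 2.3 Penalty Rules

We consider rules of the form

$$\beta_k=(k+1)^{-\nu}\,b(\|s_k\|), \tag{4}$$

where $\nu\ge0$ and $b:[0,\infty)\to[0,\infty)$ is continuous. The rules recommended in [1] have $\nu=0$ and either $b(\ell)=N_s\ell$ or $b(\ell)=\max\{N_s\ell-N_o,0\}$, with $N_s,N_o>0$. The experiments there use $b(\ell)=N_s\ell+10^{-10}$ and $c_1=10^{-4}$.

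## 3 Failure Of SP-BFGS

In this section, we present the counterexample and explain how it works.

### 3.1 The Counterexample

For a real number $m\in(2,4]$, define

$$\phi_m(u,v)=V(u)+\frac{v^2}{2},\qquad V(u)=\frac1m\left|\frac{1-u^2}{2}\right|^m. \tag{5}$$

This function is $C^2$ and has bounded level sets. Its only stationary points are the two minimizers $(\pm1,0)$ and a saddle point at the origin. For $m=4$, it is the polynomial $(1-u^2)^4/64+v^2/2$.

**Theorem 1 (Nonconvergence Without Noise).** *Let $2<m\le4$, $0\le\nu<1/m$, and $0<c_1<1/4$. Let $\beta_k$ be given by (4) with $b(2)>0$. There are $x_0\in\mathbb R^2$ and $H_0\succ0$ such that Algorithm 1, applied to $\phi_m$ with exact evaluations, has the following properties.*

1. *$\|\nabla\phi_m(x_k)\|\ge1/2$ for all $k$. The limit points of the iterates are $(\pm1,v_\infty)$ for some $v_\infty\ge1/2$.*
2. *$|t_k|\le1/2$ for all $k$, so the penalty is never lowered. For every even $k$, $s_k^Ty_k<0$.*
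3. *$\lambda_{\max}(H_k)\ge c\,k^{2m(1-\nu)/(m-1)}$ for some $c>0$ and all $k$.*

*Proof.* See Appendix B.

Taking $m=4$ and $\nu=0$, one polynomial defeats the rule $\beta_k=N_s\|s_k\|$ for every $N_s>0$. It also defeats every positive constant penalty, however small. Only the initial data depend on the rule. In contrast, $\beta_k=0$ gives a scaled gradient method, whose limit points on $\phi_m$ are always stationary. The updates therefore cause the failure.

Capping the number of backtracks, and setting $\alpha_k=0$ when the cap is exceeded, does not help. The capped run agrees with ours until the cap is first exceeded. It then remains at a point whose gradient has norm at least $1/2$.

For the rule used in the experiments of [1], the usual initial matrix can also be retained.

**Corollary 1 (Failure From The Identity Matrix).** *Replace the hypothesis $b(2)>0$ in Theorem 1 by $b(0)>0$. There are an invertible matrix $P$ and a starting point such that Algorithm 1, applied to $x\mapsto\phi_m(Px)$ with exact evaluations and $H_0=I$, has no stationary limit point.*

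*Proof.* See Appendix B.5.

### 3.2 How Negative Curvature Inflates $H_k$

Every positive definite $2\times2$ matrix can be written uniquely as

$$H=\begin{pmatrix}a&ar\\ ar&q+ar^2\end{pmatrix},\qquad a,q>0. \tag{6}$$

Lemma 1 expresses one iteration in these variables. A subscript $+$ marks the next iterate.

**Lemma 1 (One Step In The Plane).** *At $(u,v)$, let $z=V'(u)+rv$. The step $s=-\alpha H\nabla\phi_m$ equals $(\ell,\zeta)$, where*

$$\ell=-\alpha az, \tag{7}$$

$$w=\alpha qv,\qquad \zeta=r\ell-w. \tag{8}$$

*Let $\xi=V'(u+\ell)-V'(u)+r\zeta$. Then $s^T\nabla\phi_m=z\ell-vw$ and $s^Ty=\ell\xi-w\zeta$. If $t>-1$, the updated matrix has parameters $a_+$, $q_+$, and $r_+=r+\rho$ given by*

$$\begin{aligned}a_+&=a-2\omega a\xi\ell+\kappa\ell^2,\\ a_+\rho&=\omega(a\xi w-q\zeta\ell)-\kappa\ell w,\\ q_+&=q+2\omega q\zeta w+\kappa w^2-a_+\rho^2,\end{aligned} \tag{9}$$

*where $\kappa=\gamma\big(1+\omega(a\xi^2+q\zeta^2)\big)$.*

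*Proof.* See Appendix A.

Informally, the example runs as follows. We keep $q$ and $v$ near $1$, while $a$ is of order $h^{-2}$ for a small number $h$. Two kinds of step alternate.

A *long step* jumps from one well of $V$ to the other and lands a distance $d\approx h^{1/m}$ short of the bottom. The resulting increase in $V$ is paid for by a decrease of order $h$ in $v$. The slope is steeper on arrival than on departure, so the measured curvature is negative, and $a$ is multiplied by about $1+2\beta d^{m-1}$.

A *short step* then moves just past the bottom of the well. Its length is only about $d$, so it undoes a negligible part of this growth. As $a$ grows, the line search accepts smaller step sizes, and progress in $v$ slows. When $\nu<1/m$, the total progress in $v$ is finite and can be made arbitrarily small.

## 4 Convergence Of SP-BFGS Without Convexity

In this section, we show that the range of exponents obtained by letting $m\downarrow2$ in Theorem 1 cannot be enlarged. We use three assumptions.

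**Assumption 1 (Smoothness).** The function $\phi$ is $C^2$ and has bounded level sets.

**Assumption 2 (Bounded Noise).** Every evaluation satisfies $|f-\phi|\le\bar\epsilon_f\le\epsilon_A$ and $\|g-\nabla\phi\|\le\bar\epsilon_g$.

**Assumption 3 (Bounded Penalty With A Margin).** The penalties used satisfy $0\le\beta_k\le\bar\beta$ and $t_k\ge-1/2$.

The margin can always be enforced by lowering $\beta_k$. The runs in Theorem 1 satisfy all three assumptions.

### 4.1 The Influence Of The Next Gradient On $H_{k+1}$

When the steps and gradient differences are bounded, the trace estimates in Theorem 3 of [1] allow a growth factor of $1+O(\beta_k)$ per iteration. They give uniform eigenvalue bounds when $\sum\beta_k<\infty$. To improve on this, we relate the size of an update to quantities that the current and next line searches control.

**Lemma 2 (Size Of An Update).** *If $H_k\succ0$, $s_k^Tg_k\le0$, and $t_k>-1$, then*

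$$\omega_k\|y_k\|_{H_k}\le\frac{\beta_k}{2}\Big(\|g_k\|_{H_k}+\|g_{k+1}\|_{H_{k+1}}\Big), \tag{10}$$

$$\sqrt{\operatorname{Tr}B_{k+1}}\le\sqrt{\operatorname{Tr}B_k}+\frac{\beta_k}{2}\,\|y_k\|\,\|s_k\|_{B_k}. \tag{11}$$

*Proof.* See Appendix C.

We sum these estimates in the manner of a bounded deterioration argument [15].

**Theorem 2 (Bounds In Terms Of Squared Penalties).** *Suppose Assumptions 1–3 hold. Let $K\ge1$ be an integer with $K(\bar\epsilon_g^2+\epsilon_A)\le1$, and let $S_K=(\sum_{k<K}\beta_k^2)^{1/2}$. Then Algorithm 1 satisfies*

$$\operatorname{Tr}H_k\le Ce^{CS_K},\qquad \operatorname{Tr}B_k\le C(1+S_K)^2\qquad(0\le k\le K),$$

*and*

$$\sum_{k=0}^{K}\|\nabla\phi(x_k)\|^2\le Ce^{CS_K}. \tag{12}$$

*The constant $C$ depends only on $\phi$, $x_0$, $H_0$, $c_1$, and $\bar\beta$.*

*Proof.* See Appendix D.

With exact evaluations, every $K$ is allowed. With noise, suppose $\sum\beta_k^2\le S^2$, $\epsilon_A=\bar\epsilon_f$, and $0<\bar\epsilon_g^2+\bar\epsilon_f\le1$. Taking $K=\lfloor(\bar\epsilon_g^2+\bar\epsilon_f)^{-1}\rfloor$ in (12) gives

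$$\min_{k\le K}\|\nabla\phi(x_k)\|^2\le Ce^{CS}\big(\bar\epsilon_g^2+\bar\epsilon_f\big).$$

The errors may be adversarial, and no eigenvalues need to be monitored.

### 4.2 The Sharp Decay Exponent

Theorems 1 and 2 together identify the admissible exponents.

**Theorem 3 (Threshold For Global Convergence).** *Let $0<c_1<1/4$, let evaluations be exact, and let $\beta_k$ be given by (4) with $b$ not identically zero. The following are equivalent.*

1. *$\nu\ge1/2$.*
2. *For every dimension $n$, every $\phi$ satisfying Assumption 1, every $x_0$, and every $H_0\succ0$, Algorithm 1 has a stationary limit point.*

*If $\nu>1/2$, then in every such run $H_k$ and $B_k$ are bounded and $\nabla\phi(x_k)\to0$.*

*Proof.* See Appendix E.

Among the rules (4), the trace estimates of [1] cover $\nu>1$. Theorem 3 extends the eigenvalue bounds to $\nu>1/2$ and the existence of a stationary limit point to $\nu\ge1/2$. Both conclusions can fail for every smaller exponent.

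### 4.3 Nonincreasing Step Sizes

The counterexample needs the step size to increase after each short step. Forbidding such increases removes the need for decay.

**Theorem 4 (Convergence Without Penalty Decay).** *Suppose Assumptions 1 and 3 hold and evaluations are exact. Modify Algorithm 1 so that, for $k\ge1$, backtracking starts from $\alpha_{k-1}$. Then $\alpha_k$ is eventually constant, $H_k$ and $B_k$ are bounded, and $\sum_k\|\nabla\phi(x_k)\|^2<\infty$.*

*Proof.* See Appendix F.

The steps are bounded under Assumption 1, so Theorem 4 covers $\beta_k=N_s\|s_k\|$ once the margin is enforced. The cost is that a small step size chosen early is never enlarged.

## 5 Final Remarks

Using negative curvature measurements can destroy the global convergence of SP-BFGS, even when the curvature condition always holds with a margin and no noise is present. For $C^2$ functions with bounded level sets, $k^{-1/2}$ is the slowest power decay of the penalty that rules this out.

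The counterexample is a worst case statement in exact arithmetic. Its initial data come from a fixed point theorem, and we do not claim that failure occurs on an open set. The objective is a polynomial for $\nu<1/4$, while for $1/4\le\nu<1/2$ we use functions of finite smoothness. We do not know whether SP-BFGS with a bounded penalty can still fail when all negative curvature pairs are skipped.

## Appendix A: Proof of Lemma 1

Let $T=\begin{pmatrix}1&0\\ r&1\end{pmatrix}$, so that $H=T\operatorname{diag}(a,q)T^T$ and $T^T\nabla\phi_m=(z,v)$. Then $s=T(\ell,-w)=(\ell,\zeta)$ and $T^Ty=(\xi,\zeta)$. This gives both inner products.

By (1), $T^{-1}H_+T^{-T}$ is the update of $\operatorname{diag}(a,q)$ with step $(\ell,-w)$ and gradient difference $(\xi,\zeta)$. By (6), the same matrix equals

$$\begin{pmatrix}a_+&a_+\rho\\ a_+\rho&q_++a_+\rho^2\end{pmatrix}.$$

Comparing entries gives (9). ∎

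## Appendix B: Proof of Theorem 1

We first prescribe all step sizes. We then find a trajectory with these step sizes by a fixed point argument in the style of the Lyapunov–Perron method. Finally, we check that backtracking selects them.

The construction depends on a small power of two, $h_0$. Throughout, $c>0$ and the constants in $O(\cdot)$ depend only on $m,\nu,b,c_1$. The notation $o(\cdot)$ refers to $h_0\to0$, **uniformly in the iteration index and in the controls introduced in B.2**. All statements are for sufficiently small $h_0$.

The function $V$ is even, and $V'$ maps $[1,\infty)$ homeomorphically onto $[0,\infty)$. Directly from (5),

$$V(1\pm x)=\frac{x^m}{m}\Big(1\pm\frac x2\Big)^m,\qquad V'(1\pm x)=\pm x^{m-1}(1\pm x)\Big(1\pm\frac x2\Big)^{m-1}. \tag{13}$$

These formulas hold for $x\ge0$ with the upper sign and for $0\le x\le1$ with the lower sign.

### B.1 The Step Sizes

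Let $\sigma_j=(-1)^j$, $b_j=(2j+1)^{-\nu}b(2)$, and $A_0=h_0^{-2}$. Given $A_j$, let $h_j$ be the power of two with $1\le A_jh_j^2<4$. Set $\alpha_{2j}=4h_j$, and let $\alpha_{2j+1}$ be the power of two in $[h_j^{1+2/m},\,2h_j^{1+2/m})$. Define

$$D_j=(\alpha_{2j+1}A_j)^{-1/(m-2)},\qquad \Gamma_j=2b_jD_j^{m-1},\qquad A_{j+1}=A_je^{\Gamma_j}.$$

The sequence $h_j$ is nonincreasing, and

$$8^{-1/(m-2)}h_j^{1/m}\le D_j\le h_j^{1/m},\qquad \Gamma_j=o(1). \tag{14}$$

Let $\chi=(m-1)/(2m)$. Since $h_j\ge A_j^{-1/2}$, we have $\Gamma_j\ge cb_jA_j^{-\chi}$. Hence $A_{j+1}^\chi\ge A_j^\chi(1+\chi\Gamma_j)\ge A_j^\chi+cb_j$, and so

$$A_j^\chi\ge A_0^\chi+cj^{1-\nu},\qquad h_j\le2\big(A_0^\chi+cj^{1-\nu}\big)^{-m/(m-1)}. \tag{15}$$

The hypothesis $\nu<1/m$ says exactly that $(1-\nu)m/(m-1)>1$. By dominated convergence,

$$\sum_{j\ge0}h_j=o(1). \tag{16}$$

Call the set of indices sharing one value of $h_i$ a *block*. The ratio of any two values of $A_i$ in a block is less than $4$, so the sum of $\Gamma_i$ over the block is at most $\log4+o(1)\le2$. Within a block, $\alpha_{2i+1}$ is constant, and therefore $\Gamma_i$ is nonincreasing. An alternating sum of consecutive $\Gamma_i$ in a block is thus bounded in modulus by its first term. Summing over the blocks with values $h_j,h_j/2,\dots$ gives

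$$\sum_{i\ge j}h_i\Gamma_i\le4h_j,\qquad \sum_{i\ge j}\sigma_ih_i\Gamma_i=o(h_j). \tag{17}$$

### B.2 Candidate Trajectories

Let $\bar\theta=(m-2)/10^4$. A *control* consists of three real sequences $\theta,\eta,r$ with

$$|\theta_j|\le\bar\theta,\qquad 0\le\eta_j\le h_j,\qquad |r_{2j}|,\,|r_{2j+1}|\le h_j/20.$$

The set $\mathcal K$ of controls is convex and compact in the product topology.

Given a control, start from $a_0=A_0$ and $q_0=v_0=1$. Prescribe the first coordinates by

$$u_{2j}=-\sigma_j(1+d_j'),\qquad u_{2j+1}=\sigma_j(1-d_j),$$

where $d_j'\ge0$ and $d_j>0$ solve

$$V'(1+d_j')=\eta_j,\qquad \alpha_{2j+1}a_{2j}d_j^{m-2}=e^{\theta_j}. \tag{18}$$

At step $k$, set $\ell_k=u_{k+1}-u_k$. Compute $w_k$ and $\zeta_k$ from (8), and set $v_{k+1}=v_k+\zeta_k$. Compute $\beta_k$ from (4) with $s_k=(\ell_k,\zeta_k)$. Finally, define $\xi_k$ as in Lemma 1, set $t_k=\beta_k(\ell_k\xi_k-w_k\zeta_k)$, and compute $a_{k+1}$, $\rho_k$, and $q_{k+1}$ from (9).

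This recursion enforces every relation in Lemma 1 except (7) and $r_{k+1}=r_k+\rho_k$. Those two will hold at the fixed point.

Let $\lambda_j=\log(a_{2j}/A_j)$. We prove by induction that the recursion is well defined and that

$$|\lambda_j|\le3\bar\theta,\qquad |q_{2j}-1|+|v_{2j}-1|\le\tfrac12. \tag{19}$$

This holds for $j=0$. Assume it holds up to $j$, and abbreviate $h=h_j$, $d=d_j$, and $\sigma=\sigma_j$. By (18),

$$E_j:=\Big(\frac d{D_j}\Big)^{m-1}=\exp\Big(\frac{m-1}{m-2}(\theta_j-\lambda_j)\Big),\qquad |E_j-1|\le0.002. \tag{20}$$

Together with (14), this gives $ch\le d^m\le2h$. By (13), $d_j'$ and $d_{j+1}'$ are at most $h^{1/(m-1)}$. Consequently,

$$d_j',\,d_{j+1}'=o(d),\qquad h=o(d^{m-1}),\qquad b_jh=o(\Gamma_j),\qquad d^{2m-2}=O(h). \tag{21}$$

**Estimates common to both steps.** For $k=2j$, the quantity $a_kh^2$ lies between positive constants, and

$$\ell_k=O(1),\qquad w_k,\zeta_k=O(h),\qquad \xi_k=O(d^{m-1}),\qquad \beta_k=O(b_j).$$

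Thus $t_k=o(1)$ and $\kappa_k/a_k=O(b_j(h^2+\xi_k^2))=O(b_jh)$. Substitution in (9) yields

$$\frac{a_{k+1}}{a_k}=1-2\omega_k\xi_k\ell_k+O(b_jh),\qquad \rho_k=\frac{a_k}{a_{k+1}}\,\omega_k\xi_kw_k+O(b_jh^2). \tag{22}$$

In particular, $a_{k+1}/a_k=1+o(1)$. Moreover, $\kappa_kw_k^2=O(h)$ and $a_{k+1}\rho_k^2=O(\xi_k^2+h^2)=O(h)$, so

$$|q_{k+1}-q_k|+|v_{k+1}-v_k|=O(h). \tag{23}$$

Since $a$, $q$, and $v$ have changed only by factors $1+o(1)$, the same estimates, including (22) and (23), hold for $k=2j+1$.

**The long step.** For $k=2j$, (13), (21), and the continuity of $b$ give

$$\ell_k=2\sigma(1+o(1)),\qquad \xi_k=-\sigma d^{m-1}(1+o(1)),\qquad \omega_k=\tfrac12b_j(1+o(1)). \tag{24}$$

Since $w_k=4hq_kv_k$, (22) becomes

$$\log\frac{a_{2j+1}}{a_{2j}}=\Gamma_j(E_j+o(1)),\qquad \rho_{2j}=-\sigma h\Gamma_j\big(E_jq_{2j}v_{2j}+o(1)\big). \tag{25}$$

**The short step.** For $k=2j+1$, we have $\ell_k=\sigma(d+d_{j+1}')=\sigma d(1+o(1))$ and $w_k=O(h^{1+2/m})=o(h)$. Hence (22) gives

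$$\log\frac{a_{2j+2}}{a_{2j+1}}=o(\Gamma_j),\qquad \rho_{2j+1}=o(h\Gamma_j). \tag{26}$$

**Closing the induction.** By (25) and (26),

$$\lambda_{j+1}-\lambda_j=\Gamma_j\big(E_j-1+o(1)\big).$$

This increment has modulus less than $\bar\theta$, which settles the case $|\lambda_j|<2\bar\theta$. If $|\lambda_j|\ge2\bar\theta$, then (20) shows that $E_j-1$ is bounded away from zero and has the sign opposite to $\lambda_j$. In both cases, $|\lambda_{j+1}|\le3\bar\theta$. Summing (23) and using (16) gives

$$q_k=1+o(1),\qquad v_k=1+o(1) \tag{27}$$

for $k\le2j+2$. This proves (19) for $j+1$. All the estimates above therefore hold for every index and every control.

### B.3 An Exact Trajectory

Let $z_k=V'(u_k)+r_kv_k$ and

$$R_j=-\frac{\alpha_{2j+1}a_{2j+1}z_{2j+1}}{\ell_{2j+1}}.$$

By (13) and (21), $z_{2j+1}=-\sigma_jd_j^{m-1}(1+o(1))$. Thus (18) gives $R_j=e^{\theta_j}(1+o(1))$. Define a new control by

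$$\hat\theta_j=\theta_j-\log R_j,\qquad \hat\eta_j=\frac{|\ell_{2j}|}{\alpha_{2j}a_{2j}}+\sigma_jr_{2j}v_{2j},\qquad \hat r_k=-\sum_{i\ge k}\rho_i. \tag{28}$$

We check that it belongs to $\mathcal K$. First, $\hat\theta_j=o(1)$. Second,

$$\frac{|\ell_{2j}|}{\alpha_{2j}a_{2j}}=\frac{(1+o(1))e^{-\lambda_j}}{2A_jh_j^2}\,h_j\in\Big[\frac{h_j}9,\frac{3h_j}5\Big], \tag{29}$$

and $|r_{2j}v_{2j}|\le h_j/19$, so $0\le\hat\eta_j\le h_j$. Third, (25)–(27) give

$$\rho_{2i}+\rho_{2i+1}=-\sigma_ih_i\Gamma_i(E_i+o(1)).$$

By (17) and (20),

$$|\hat r_{2j}|\le o(h_j)+4(0.002+o(1))h_j.$$

Also, $\hat r_{2j+1}-\hat r_{2j}=\rho_{2j}=o(h_j)$. Both $|\hat r_{2j}|$ and $|\hat r_{2j+1}|$ are therefore at most $h_j/20$.

Each quantity in B.2 depends continuously on finitely many entries of the control. The series in (28) converges uniformly on $\mathcal K$, since $\rho_{2i},\rho_{2i+1}=O(h_i\Gamma_i)$. Hence (28) is a continuous map of $\mathcal K$ into itself.

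The Schauder–Tychonoff theorem [16] states that every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. Take a fixed point of (28).

- The first equation gives $R_j=1$, which is (7) for odd $k$.
- The second gives (7) for even $k$, because $V'(u_{2j})=-\sigma_j\eta_j$ and $\ell_{2j}=\sigma_j|\ell_{2j}|$.
- The third gives $r_{k+1}=r_k+\rho_k$.

Set $x_k=(u_k,v_k)$ and define $H_k$ by (6). By Lemma 1, $x_{k+1}=x_k-\alpha_kH_k\nabla\phi_m(x_k)$, and $H_{k+1}$ is the SP-BFGS update of $H_k$ with penalty (4).

### B.4 The Line Search

Each $\alpha_k$ is a power of two less than $1$. Dropping the index $k$, the trial step size $\tau\alpha_k$ satisfies (3) exactly when $F(\tau)\le0$, where

$$F(\tau)=V(u+\tau\ell)-V(u)+\tau v\zeta+\tfrac12\tau^2\zeta^2+c_1\tau\big(|z\ell|+vw\big).$$

It suffices to show that $F(1)<0$ and that $F(\tau)>0$ for every $\tau\ge2$.

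**The long step.** Here $V(u+\ell)\le d^m/m\le h$ and $vw=(4+o(1))h$. Since $|r|\le h/20$, we have $v\zeta\le(-3.9+o(1))h$. By (7) and (29), $|z\ell|\le(1.2+o(1))h$. As $c_1<1/4$,

$$F(1)\le\big(1-3.9+1.3+o(1)\big)h<0.$$

For $\tau\ge2$, we have $|u+\tau\ell|\ge\tau|\ell|-|u|\ge\tau$, so $V(u+\tau\ell)\ge V(\tau)\ge\tau/8$. Both $V(u)$ and $v\zeta$ are $o(1)$. Hence $F(\tau)\ge\tau(1/8-o(1))>0$.

**The short step.** Here $V(u)=(1+o(1))d^m/m$ and $|z\ell|=(1+o(1))d^m$. The quantities $V(u+\ell)$, $w$, and $\zeta=r\ell-w$ are all $o(d^m)$. Since $c_1<1/4\le1/m$,

$$F(1)=\big(c_1-1/m+o(1)\big)d^m<0.$$

For $\tau\ge2$, we have $\sigma(u+\tau\ell)\ge1+d$. By (13), $V(u+\tau\ell)\ge V(1+d)\ge V(1-d)=V(u)$. Therefore

$$F(\tau)\ge\tau\big(c_1|z\ell|-|v\zeta|\big)=\tau\big(c_1+o(1)\big)d^m>0.$$

Thus Algorithm 1 generates the trajectory of B.3. Now fix a sufficiently small $h_0$. By (27), $v_k\ge1/2$ for all $k$, and by (16) and (23), $v_k$ converges. Since $d_j,d_j'\to0$ as $j\to\infty$, property 1 follows. Property 2 follows from $t_k=o(1)$ and from (24), which gives $s_{2j}^Ty_{2j}=-2d_j^{m-1}(1+o(1))$. Property 3 follows from $\lambda_{\max}(H_k)\ge a_k\ge cA_{\lfloor k/2\rfloor}$ and (15). ∎

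### B.5 Proof of Corollary 1

Let

$$P=\begin{pmatrix}1&0\\ r_0&1\end{pmatrix}\operatorname{diag}(A_0^{1/2},1),$$

so that $H_0=PP^T$. Under $x=P\tilde x$ and $H=P\tilde HP^T$, a run on $\phi_m(P\tilde x)$ from $\tilde H_0=I$ becomes a run on $\phi_m$ from $H_0$, with the same step sizes and penalties. Those penalties are $(k+1)^{-\nu}b(\|P^{-1}s_k\|)$.

Repeat the construction with these penalties and with $b_j=(2j+1)^{-\nu}b(0)$. Under the induction hypothesis (19),

$$\|P^{-1}s_k\|^2=\ell_k^2/A_0+(\zeta_k-r_0\ell_k)^2=o(1).$$

Hence $\beta_{2j}=b_j(1+o(1))$ and $\beta_{2j+1}=O(b_j)$. Each penalty also depends continuously on finitely many entries of the control. These are the only properties of the penalties used in B.2–B.4. ∎

## Appendix C: Proof of Lemma 2

We drop the index $k$. By (2), $H_+\succeq G^THG$, so $\|Gg_+\|_H\le\|g_+\|_{H_+}$. Since $g_+=g+y$ and $1-\omega s^Ty=2/(2+t)$,

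$$Gg_+=g+\Big(\frac2{2+t}-\omega s^Tg\Big)y.$$

We have $-\omega s^Tg\ge0$, so the triangle inequality gives

$$\frac2{2+t}\|y\|_H\le\|g\|_H+\|g_+\|_{H_+}.$$

Multiplying by $\beta/2$ proves (10).

Direct multiplication shows that $G^{-1}=I+\frac\beta2ys^T$. Inverting $H_+\succeq G^THG$ gives $B_+\preceq G^{-1}BG^{-T}$. Therefore

$$\sqrt{\operatorname{Tr}B_+}\le\|G^{-1}B^{1/2}\|_F\le\|B^{1/2}\|_F+\frac\beta2\|y\|\,\|B^{1/2}s\|,$$

which is (11). ∎

## Appendix D: Proof of Theorem 2

The constant $C$ may change from line to line. Define

$$\mu_k=\|g_k\|_{H_k},\qquad \Delta_k=\alpha_k\mu_k^2,\qquad \Lambda_k=1+\operatorname{Tr}H_k,\qquad \delta_k=\mu_k/\sqrt{\Lambda_k}.$$

Then $\|p_k\|\le\sqrt{\Lambda_k}\,\mu_k$ and $\|s_k\|_{B_k}=\alpha_k\mu_k$.

**Accepted steps.** Condition (3) and Assumption 2 give

$$\phi(x_{k+1})\le\phi(x_k)-c_1\Delta_k+4\epsilon_A.$$

This also holds if $\alpha_k=0$. Since $(K+1)\epsilon_A\le2$, the points $x_0,\dots,x_{K+1}$ lie in the compact set $\Omega=\{\phi\le\phi(x_0)+8\}$. Using also $\bar\epsilon_g\le1$, we obtain

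$$\sum_{k=0}^K\Delta_k\le C,\qquad \|s_k\|,\,\|y_k\|\le C\quad(k\le K). \tag{30}$$

**Rejected steps.** Choose an open ball containing $x+2(x'-x)$ for all $x,x'\in\Omega$, and let $L>0$ be a Lipschitz constant for $\nabla\phi$ on it. Suppose a trial point $x_k+\alpha p_k$ in this ball is rejected. Since $\epsilon_A\ge\bar\epsilon_f$,

$$-c_1\alpha\mu_k^2<\phi(x_k+\alpha p_k)-\phi(x_k)\le-\alpha\mu_k^2+\alpha\bar\epsilon_g\sqrt{\Lambda_k}\,\mu_k+\frac L2\alpha^2\Lambda_k\mu_k^2.$$

Dividing by $\alpha\Lambda_k$ gives

$$(1-c_1)\delta_k^2<\bar\epsilon_g\delta_k+\frac L2\alpha\mu_k^2. \tag{31}$$

If $0<\alpha_k<1$, apply (31) with $\alpha=2\alpha_k$. If $\alpha_k=0$, let $\alpha\to0$ in (31). If $\alpha_k=1$, use $\delta_k^2\le\mu_k^2=\Delta_k$. In every case, $\delta_k^2\le C(\Delta_k+\bar\epsilon_g^2)$. Hence

$$\sum_{k=0}^K\delta_k^2\le C. \tag{32}$$

**The trace of $H_k$.** For $k<K$, let $X_k=\omega_k\|y_k\|_{H_k}\|s_k\|/\sqrt{\Lambda_k}$. The triangle inequality for the Frobenius norm gives

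$$\operatorname{Tr}(G_k^TH_kG_k)\le\big(\sqrt{\operatorname{Tr}H_k}+X_k\sqrt{\Lambda_k}\big)^2.$$

Using (2), $1+t_k\ge1/2$, and $\|s_k\|^2\le\Lambda_k\Delta_k$, we find

$$\frac{\Lambda_{k+1}}{\Lambda_k}\le1+2X_k+3X_k^2+2\beta_k\Delta_k.$$

Now $X_k\le\beta_k\|y_k\|\|s_k\|\le C$. It follows that $\Lambda_{k+1}/\Lambda_k\le1+CX_k+C\Delta_k\le C$. By (10),

$$X_k\le\frac{\beta_k}2\Big(\Delta_k+\frac{\mu_{k+1}\|s_k\|}{\sqrt{\Lambda_k}}\Big).$$

The last fraction is at most $\alpha_k\mu_k\mu_{k+1}$. It is also at most $C\delta_{k+1}$, because $\|s_k\|$ and $\Lambda_{k+1}/\Lambda_k$ are bounded. Thus

$$\log\frac{\Lambda_{k+1}}{\Lambda_k}\le C\Delta_k+C\beta_k\min\big\{\delta_{k+1},\ \alpha_k\mu_k\mu_{k+1}\big\}. \tag{33}$$

Sum (33), using the first entry of the minimum. The Cauchy–Schwarz inequality, (30), and (32) give $\log\Lambda_k\le C+CS_K$ for $k\le K$.

**The trace of $B_k$ and the gradients.** By (11) and (30), the increment of $\sqrt{\operatorname{Tr}B_k}$ is at most $C\beta_k\sqrt{\Delta_k}$. Another application of Cauchy–Schwarz gives $\sqrt{\operatorname{Tr}B_k}\le C(1+S_K)$. Finally,

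$$\|\nabla\phi(x_k)\|^2\le2\|g_k\|^2+2\bar\epsilon_g^2\le2(\operatorname{Tr}B_k)\Lambda_k\delta_k^2+2\bar\epsilon_g^2.$$

Summing and using (32) proves (12). ∎

## Appendix E: Proof of Theorem 3

Suppose $\nu<1/2$. Choose $m\in(2,4]$ with $\nu<1/m$, and choose $\ell_*>0$ with $b(\ell_*)>0$. Apply Theorem 1 with the function $\ell\mapsto b(\ell_*\ell/2)$ in place of $b$. Multiplying the resulting iterates by $\ell_*/2$ and the matrices by $\ell_*^2/4$ gives a run on $x\mapsto\phi_m(2x/\ell_*)$ with the original rule (4). This run has no stationary limit point.

Suppose $\nu\ge1/2$. The iterates stay in a compact level set, so $s_k$ and $y_k$ are bounded. The penalties used satisfy $\beta_k\le C(k+1)^{-\nu}$. Hence $t_k\to0$, and Assumption 3 holds from some index $k_0$ onward. Apply Theorem 2 to the run starting at $(x_{k_0},H_{k_0})$. Since $S_K^2\le C(1+\log K)$,

$$\frac1K\sum_{k=k_0}^{k_0+K}\|\nabla\phi(x_k)\|^2\le\frac{C\exp\big(C\sqrt{1+\log K}\big)}K\longrightarrow0.$$

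Thus $\liminf\|\nabla\phi(x_k)\|=0$, and compactness gives a stationary limit point. If $\nu>1/2$, then $S_K$ is bounded, and the remaining claims follow from Theorem 2. ∎

## Appendix F: Proof of Theorem 4

We use the notation of Appendix D. With exact evaluations, every line search terminates with $\alpha_k>0$. The derivations of (30), (31), and (33) do not depend on where backtracking starts, provided $\alpha_k\le1$. They therefore hold for all $k$, and $\sum\Delta_k<\infty$.

Call $k\ge1$ a *reduction* if $\alpha_k<\alpha_{k-1}$, and let $J_k$ count the reductions up to $k$. At a reduction, the trial step size $2\alpha_k$ was rejected. By (31),

$$\alpha_k\Lambda_k>\frac{1-c_1}L,\qquad \delta_k^2\le C\Delta_k. \tag{34}$$

If $k+1$ is not a reduction, then $\alpha_k\mu_k\mu_{k+1}\le(\Delta_k+\Delta_{k+1})/2$. In (33), use the first entry of the minimum when $k+1$ is a reduction and the second otherwise. Cauchy–Schwarz then gives

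$$\log\Lambda_k\le C+C\sqrt{J_k}.$$

At a reduction, (34) also gives $2^{J_k}\le1/\alpha_k\le C\Lambda_k$. Hence $J_k\log2\le C+C\sqrt{J_k}$, so $J_k$ is bounded. It follows that $\alpha_k$ is eventually constant and that $\Lambda_k$ is bounded.

We now have $\|y_k\|\le L\|s_k\|\le C\alpha_k\mu_k$. By (11), the increment of $\sqrt{\operatorname{Tr}B_k}$ is at most $C\Delta_k$, so $B_k$ is bounded. Finally, $\|\nabla\phi(x_k)\|^2\le(\operatorname{Tr}B_k)\Delta_k/\alpha_k$, which is summable. ∎
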